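# Adjusting for time-varying treatment switches in randomized clinical trials: a short proof of unbiasedness and double robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

When patients in a randomized trial switch treatment, randomization can serve as an instrumental variable for the effect that would have been seen without switching. Michiels, Vandebosch and Vansteelandt gave an estimating equation for this effect with right-censored survival times, and showed that it is unbiased and doubly robust. We derive both results from one short calculation. The estimating function is linear in a weighted survival indicator, and a telescoping sum gives the conditional mean of that indicator. Substituting this mean expresses the bias as the integrated product of the errors in the two working models. The argument needs no induction over visits, no conditional densities given the treatment history and no inverse censoring probabilities. It also covers censoring that depends on the randomized arm.

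*Keywords*: Double robustness, Estimating equation, Instrumental variable, Structural nested model, Treatment switching

## 1 Introduction

The ICH E9(R1) addendum [3] asks trialists to state how their estimand handles events such as crossover to the other treatment. One option is to target the effect in a trial where nobody crosses over. Michiels et al. [6] estimate this effect under a structural nested cumulative survival time model (SNCSTM) [11], with the randomized arm as instrument. Their Theorem 1 says that the estimating equation is unbiased. Their Theorem 2 says that it stays unbiased when one of two working models, for the arm or for the hazard, is wrong.

Several related results are available. For a point exposure, Martinussen et al. [5] verify an instrumental variable equation in a few lines, using an additive hazards model that conditions on the unmeasured confounder. Ying and Tchetgen Tchetgen [12] allow treatment to vary over time, and Li et al. [4] extend their equation to competing risks. These equations contain no working hazard. Doubly robust equations for the hazard difference of an unconfounded point exposure appear in [1, 2, 8].

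The only proof of the two full statements that we know of is in Appendices C.1 and C.3 of [6]. It uses three lemmas, the first proved by induction over visits. It twice takes the logarithmic derivative of a weighted survival function, using conditional densities given a treatment history that itself changes with time. Censoring is handled in four places, and each kind of misspecification has its own argument.

In this paper, we replace this with one telescoping sum and one application of the product rule. The tools are familiar. Removing treatment effects one visit at a time is due to Robins [9] and was developed for survival probabilities in [7, 11]. Telescoping is a standard way to justify it, and our Lemma 1 is a form of the first identity in Lemma 1 of [6], which we prove from scratch. A bias in product form is also typical of doubly robust methods [10]. What shortens the proof is to differentiate along each patient's path *before* taking expectations, and to condition on the censoring time as if it were a baseline covariate.

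## 2 Estimands

The parameter of interest is the cumulative effect $B(t)$ in model (2) below, with $B(0)=0$. Under a further no-interaction assumption, $\exp\{B(t)\}$ is the ratio of the probabilities of surviving beyond $t$ under sustained experimental treatment and under sustained control [6, 12]. Our proofs do not use this interpretation or that assumption.

## 3 Instrumental variable estimator

### 3.1 Notation

We work in the setting of [6]. Write $Z$ for the arm (1 for control, 0 for experimental), $\mathbf L$ for the baseline covariates, $\tilde T$ for the survival time and $C$ for the censoring time. Put

$$\tilde N(t)=I(\tilde T\le t),\qquad N(t)=I(\tilde T\le t\wedge C),\qquad Y(t)=I(\tilde T\wedge C\ge t).$$

Visits occur at $0=t_1<\dots<t_M$, and $t_{M+1}=\infty$. The treatment $D(t)\in\{0,1\}$ is coded like $Z$ and is constant on each $[t_m,t_{m+1})$. We set it to 0 at visits after death. Its history through $t_m$ is $\overline D(t_m)$, and we write $\overline D=\overline D(t_M)$ and $H_m=(\overline D(t_m),Z,\mathbf L)$.

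Let $\tilde T_m=\tilde T(\overline D(t_m),0)$ be the survival time under the patient's own treatments at the first $m$ visits and treatment 0 from then on. Thus $\tilde T_0=\tilde T(0)$. As in [6], consistency and the fact that treatment cannot affect earlier survival give

$$I(\tilde T_m\ge t)=I(\tilde T\ge t),\qquad t_m\le t<t_{m+1}. \tag{1}$$

Limits from the right show that (1) also holds with $>$ in place of $\ge$. Limits from the left extend (1) to $t=t_{m+1}$. In particular, if $\tilde T<t_m$, then both $\tilde T_m<t_m$ and $\tilde T_{m-1}<t_m$.

### 3.2 Model

The general SNCSTM [6, Appendix A] states that, for all $m$ and $t\ge t_m$,

$$e^{D(t_m)\{B(t\wedge t_{m+1})-B(t_m)\}}\,P(\tilde T_m>t\mid H_m,\tilde T\ge t_m)=P(\tilde T_{m-1}>t\mid H_m,\tilde T\ge t_m). \tag{2}$$

It permits switching in both directions.

The *constant hazards difference model* of [6] concerns trials in which the only possible switch is from control to experimental treatment. It takes $B(t)=\beta t$ and imposes (2) for patients with $Z=1$ and $\overline D(t_m)=\overline 1$.

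### 3.3 Assumptions

The two independence assumptions are those of Theorem 1 in [6].

1. **IV independence:** $Z\perp\!\!\!\perp\tilde T(0)\mid\mathbf L$.
2. **Conditional independent censoring:** $C\perp\!\!\!\perp(\tilde T,Z,\overline D)\mid\mathbf L$.

From now on we suppress $\mathbf L$ in functions of $(t,\mathbf L)$. Let

$$S(t)=P(\tilde T(0)>t\mid\mathbf L),\qquad G(t)=P(C\ge t\mid\mathbf L),\qquad \pi(t)=E(Z\mid\tilde T(0)\ge t,\mathbf L).$$

By Assumption 1, we may take $\pi(t)=E(Z\mid\mathbf L)$ for all $t$.

As in [6], $\tilde T(0)$ has a conditional hazard rate $\lambda^0$, so that $S(0)=1$ and $dS=-S\lambda^0\,dt$. The proof in [6] integrates against $dB$ and differentiates $B$. We only need $B$ to be continuous and of bounded variation on bounded intervals. Remark 2 shows that continuity cannot be dropped.

### 3.4 Identification

Fix any finite $\tau$. Integrals from 0 to $\tau$ include both endpoints. With the weight

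$$W(t)=\exp\left\{\int_0^tD(s)\,dB(s)\right\},$$

the estimating function of [6], evaluated at the true $B$, is

$$U(p,\lambda)=\int_0^\tau\{Z-p(t)\}\,W(t)\,\{dN(t)-Y(t)D(t)\,dB(t)-Y(t)\lambda(t)\,dt\}.$$

Here $p$ and $\lambda$ are working models for $\pi$ and $\lambda^0$. They may be any measurable functions of $(t,\mathbf L)$ with $p$ bounded and $E\int_0^\tau YW|\lambda|\,dt<\infty$. These conditions ensure that $U$ has a mean, and we show below that $\lambda^0$ always meets the second one.

In Appendix A we prove that

$$E\{U(p,\lambda)\}=E\int_0^\tau\{\pi(t)-p(t)\}\,\{\lambda^0(t)-\lambda(t)\}\,G(t)S(t)\,dt \tag{3}$$

and that, wherever the denominator is positive,

$$\pi(t)=\frac{E\{ZY(t)W(t)\mid\mathbf L\}}{E\{Y(t)W(t)\mid\mathbf L\}}. \tag{4}$$

Theorem 1 of [6] consists of (4) and the statement that the increments of $U(\pi,\lambda^0)$ have mean zero. Equivalently, $E\{U(\pi,\lambda^0)\}=0$ for every $\tau$.

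Theorem 2 of [6] calls the estimator unbiased when one working model is correct. As its proof makes clear, this means that the estimating function has mean zero, with the working models treated as fixed functions. We use the term in the same sense.

## 4 Discussion

Identity (3) contains unbiasedness and both halves of double robustness. The choice $p=\pi$, $\lambda=0$ also gives the moment equation of Ying and Tchetgen Tchetgen [12]. When both working models are wrong, (3) gives the exact bias of the estimating function.

The proof also shows where each assumption is needed. The structural model enters only through the conditional mean in Lemma 1. Independence of $C$ and $Z$ given $\mathbf L$ enters only in the last line, and double robustness survives without it (Remark 1). This may be useful in trials where drop-out differs between the arms.

## Appendix A: Estimating equation

### A.1 Proof of unbiasedness

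**Theorem 1.** *Under model (2) and Assumptions 1 and 2, identities (3) and (4) hold. In particular, $E\{U(\pi,\lambda^0)\}=0$ for every $\tau$.*

The proof rests on the weighted survival indicator

$$R(t)=W(t)\,I(\tilde T>t).$$

We set $R(0-)=S(0-)=1$ and write $V=(Z,\mathbf L,C)$.

**Lemma 1.** *$E\{R(t)\mid V\}=E\{R(t-)\mid V\}=S(t)$ for all $t\ge0$.*

**Proof.** Let $t_k\le t<t_{k+1}$. By (1), $R(t)=W(t)I(\tilde T_k>t)$, so we have the telescoping sum

$$R(t)-I(\tilde T_0>t)=\sum_{m=1}^k\left\{W(t\wedge t_{m+1})\,I(\tilde T_m>t)-W(t_m)\,I(\tilde T_{m-1}>t)\right\}.$$

The $m$th term vanishes when $\tilde T<t_m$. Given $H_m$ and $\tilde T\ge t_m$, it has mean zero: this is model (2) multiplied by $W(t_m)$. Hence

$$E\{R(t)\mid Z,\mathbf L\}=P(\tilde T_0>t\mid Z,\mathbf L)=S(t)$$

by Assumption 1. Conditioning also on $C$ changes nothing, because $R$ is a function of $(\tilde T,\overline D)$ and Assumption 2 gives $C\perp\!\!\!\perp(\tilde T,\overline D)\mid Z,\mathbf L$. The claim for $R(t-)$ follows by bounded convergence and the continuity of $S$. $\square$

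**Proof of Theorem 1.** The weight is continuous with $dW=WD\,dB$, so the product rule gives

$$dR(t)=-W(t)\,\{d\tilde N(t)-I(\tilde T\ge t)D(t)\,dB(t)\}.$$

Also, $dN(t)=I(C\ge t)\,d\tilde N(t)$ and $Y(t)W(t)=I(C\ge t)R(t-)$. With $h(t)=\{Z-p(t)\}I(C\ge t)$, we therefore have

$$U(p,\lambda)=-\int_0^\tau h(t)\,\{dR(t)+R(t-)\lambda(t)\,dt\}.$$

This is linear in $R$, with coefficients that depend only on $V$. By Lemma 1, we may replace $R$ by $S$ under the expectation:

$$E\{U(p,\lambda)\}=-E\int_0^\tau h\,(dS+S\lambda\,dt)=E\int_0^\tau h\,S\,(\lambda^0-\lambda)\,dt. \tag{5}$$

In detail, the replacement is justified as follows.

- *The $dR$ term.* The total variation of $R$ on $[0,\tau]$ is bounded by a constant. So $A\mapsto E\int_0^\tau I_A(t,V)\,dR(t)$ and $A\mapsto E\int_0^\tau I_A(t,V)\,dS(t)$ are finite signed measures. By Lemma 1 they agree on the rectangles $[0,t]\times F$. These form a generating $\pi$-system containing the whole space, so the measures coincide and give the bounded function $h$ the same integral.
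- *The $dt$ term.* Fubini's theorem applies, since Tonelli's theorem and Lemma 1 give $E\int_0^\tau GS|\lambda|\,dt=E\int_0^\tau YW|\lambda|\,dt<\infty$. For $\lambda=\lambda^0$, finiteness is automatic because $\int_0^\tau S\lambda^0\,dt\le1$.

Now put $q(t)=E(Z\mid C\ge t,\mathbf L)$. Then $E\{h(t)\mid\mathbf L\}=\{q(t)-p(t)\}G(t)$, so (5) is (3) with $q$ in place of $\pi$. Lemma 1 also gives $E\{Y(t)W(t)\mid V\}=I(C\ge t)S(t)$, so the ratio in (4) equals $qGS/(GS)=q$. Finally, $q(t)=E(Z\mid\mathbf L)=\pi(t)$, because $C\perp\!\!\!\perp Z\mid\mathbf L$. $\square$

### A.2 Proof of double robustness

**Theorem 2.** *Under model (2) and Assumptions 1 and 2, $E\{U(p,\lambda)\}=0$ if $p=\pi$ or $\lambda=\lambda^0$. The same holds under the constant hazards difference model, where $\lambda^0$ is the hazard $\lambda(t\mid Z=0,\mathbf L)$ in the experimental arm.*

**Proof.** In either case, one factor in (3) is zero.

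It remains to check that the constant hazards difference model implies (2). If $D(t_m)=1$, then one-way switching forces $Z=1$ and $\overline D(t_m)=\overline1$, where (2) is assumed. If $D(t_m)=0$, then $\tilde T_m=\tilde T_{m-1}$ and (2) is trivial. Lastly, $\tilde T=\tilde T(0)$ when $Z=0$, so $\lambda(t\mid Z=0,\mathbf L)=\lambda^0(t)$ by Assumption 1. $\square$

**Remark 1 (censoring that depends on the arm).** Suppose that Assumption 2 is weakened to $C\perp\!\!\!\perp(\tilde T,\overline D)\mid Z,\mathbf L$. Only the last sentence of the proof of Theorem 1 is affected. Thus (3), (4) and Theorem 2 hold with $q$ in place of $\pi$. The estimating function needs no change, because the weighted regression of $Z$ on $\mathbf L$ used in [6] already targets the ratio in (4). Rava and Xu [8] use the analogous centring for an unconfounded point exposure.

**Remark 2 (continuity of $B$ is needed).** Take one visit, no covariates, no censoring and $D=Z$ with $P(Z=1)=1/2$. Let $\tilde T(0)$ be standard exponential and independent of $Z$. Suppose that control treatment only adds an independent risk $1-e^{-b}$ of death at time 1, where $b>0$. Then (2) holds with $B(t)=bI(t\ge1)$. However, the increment of $U(\pi,\lambda^0)$ at time 1 has mean $\tfrac14e^{b-1}(1-e^{-b}-b)<0$.
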